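# On Tail Index Regressions with Omitted Variables: The Exact Minimax Exponent under Analytic Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tail index regression, conditioning on extreme outcomes drives the regressors to the values that minimize the tail index. The same happens to omitted regressors, and we use this to estimate the coefficients without instruments. The data are i.i.d. and the observed regressors are bounded. The omitted component may depend on them in an unknown way, but its lower endpoint may not. Near that endpoint, its scale-weighted density is a known power times an unknown function that is positive at the endpoint and bounded and analytic on a given convex domain. The usual score then has a bias of order $1/\log w$ at threshold $w$. We prove that the minimax rate is nevertheless $n^{-\gamma+o(1)}$, and we determine $\gamma>0$ exactly through a one-dimensional equilibrium problem. A new score attains this exponent and restores the rank condition. With undersmoothing, it gives uniformly valid normal inference. The exponent tends to the Hall–Welsh exponent as the radius of analyticity grows. No finite order of smoothness yields any polynomial rate.

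## 1 Introduction

Tail index regressions let the heaviness of a tail depend on covariates. The linear specification of Wang and Tsai (2009) has semiparametric (Li, Leng, and You, 2022) and high-dimensional (Sasaki, Tao, and Wang, 2024) extensions. Yang (2025) showed that, among observations above a high threshold, the regressors concentrate where the tail index is smallest, so that their Gram matrix can degenerate. We study what this implies for regressors that are not observed.

Suppose we observe $(Y,X)$, while the tail also depends on an unobserved $V\ge0$:
$$
\bar F(y\mid x,v)=y^{-\alpha(x)(1+v)}L(y;x,v),\qquad \alpha(x)=\exp(x'\theta^*).\tag{1.1}
$$
Thus $\log(1+V)$ is an omitted term of the linear index, and it may be correlated with $X$. If values of $V$ near zero are possible at every $x$, then $V$ degenerates to zero in the tail. The tail index of $Y$ given $X=x$ is then $\alpha(x)$, and $\theta^*$ is identified.

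This degeneration is slow. Above a threshold $w$, the omitted term is still of order $1/\log w$, so the second-order expansion behind the existing theory fails. The question is whether $\theta^*$ can still be estimated at a polynomial rate, with valid standard errors.

We answer it for i.i.d. data with bounded regressors. We assume that the scale-weighted density of $V$ given $X=x$ equals $v^{\kappa-1}q_x(v)$ on $[0,\rho]$, where $\rho$ is also the second-order exponent. The function $q_x$ is unknown, bounded and analytic on a convex domain $\Omega$, and bounded away from zero at the origin. It need only be measurable in $x$. The triple $(\kappa,\rho,\Omega)$ is given. Our results are the following.

1. The minimax rate for every nonzero linear combination of $\theta^*$ is $n^{-\gamma+o(1)}$. The exponent is given by (2.3)–(2.4). It does not depend on $\kappa$ or on the number or distribution of the regressors.
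2. An estimating equation with a nondegenerate Jacobian attains this exponent. An undersmoothed version is asymptotically normal, uniformly over the model, at an arbitrarily small cost in the exponent.
3. The exponent is strictly below the value $\rho/(1+2\rho)$ of Hall and Welsh (1984), and tends to it as the radius of analyticity grows.
4. Analyticity cannot be materially weakened. If we only assume $|q_x^{(j)}|\le M_j$ with $(M_j/j!)^{1/j}\to\infty$, no estimator has a polynomial rate.

The closest treatment of endogeneity is the appendix of Sasaki, Tao, and Wang (2024), which uses instruments. Bodik and Thams (2026) use extreme observations to remove confounding from a regression slope. On the scale of $\log Y$, (1.1) is a mixed hazard model, for which Abbring and van den Berg (2007) describe the heterogeneity among survivors. Rebafka and Roueff (2015) obtain logarithmic minimax rates for mixing densities of finite smoothness in exponential mixtures. In deconvolution, very smooth targets are known to offset severe ill-posedness (Pensky and Vidakovic, 1999). There the Fourier transform diagonalizes both the operator and the smoothness class, which is not the case here. We know of no earlier polynomial rate for (1.1) with a nonparametric confounder and no instruments.

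Three ideas in the proofs are borrowed. Moment conditions that remove a latent distribution are the basis of functional differencing (Bonhomme, 2012). Combining orthogonality with equilibrium measures comes from rational approximation (Gonchar and Rakhmanov, 1989). Obtaining two-point lower bounds by convex duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 gives the model and the results. Section 3 makes a comparison with extremal quantile regression, and Section 4 concludes. All proofs are in the Appendix.

*Notation.* We write $N=\log n$. The relation $a_n\preceq b_n$ means $a_n\le n^{o(1)}b_n$, uniformly over the model and the displayed variables, for each fixed order of differentiation. The mass of a measure $\lambda$ is $|\lambda|$. Positive constants $c$ and $C$ may change between occurrences.

## 2 The Model and the Minimax Exponent

### 2.1 The Linear Model

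**Assumption 1.** The observations $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d., and $Y\ge1$. The vector $X=(1,X_1,\dots,X_p)'$, $p\ge1$, has a fixed distribution with bounded support, and $\mathbb E(XX')$ is nonsingular. The coefficient $\theta^*$ lies in a compact set $\Theta$ with nonempty interior.

Fix $\kappa>0$ and $\rho>0$. Fix a bounded convex open set $\Omega\subset\mathbb C$ that contains $[0,\rho]$ and is symmetric about the real axis. Let $d\mu(v)=v^{\kappa-1}dv$ on $[0,\rho]$. Let $\mathcal A$ be the space of bounded analytic functions on $\Omega$ that are real on the real axis, with supremum norm $\|\cdot\|_\Omega$.

**Assumption 2.** For each $x$ there is $q_x\in\mathcal A$, measurable in $x$, with $\|q_x\|_\Omega\le\bar c$, $q_x\ge0$ on $[0,\rho]$, and $q_x(0)\ge\underline c$, such that
$$
\Big|\bar F(y\mid x)-\int y^{-\alpha(x)(1+v)}q_x(v)\,d\mu(v)\Big|\le Ay^{-\alpha(x)(1+\rho)},\qquad y\ge1.\tag{2.1}
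$$

We fix $A>0$ and $0<\underline c<\kappa\rho^{-\kappa}<\bar c$, and let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 2.

To connect (2.1) with (1.1), suppose $|L(y;x,v)-k(x,v)|\le Cy^{-\rho\alpha(x)}$ for a bounded scale function $k$. Integrating over $v$ gives a bound of the form (2.1), with $v^{\kappa-1}q_x(v)=k(x,v)f(v\mid x)$. Values $V>\rho$ enter the remainder, so their distribution is unrestricted.

For example, let $1+V=\exp(U'\beta)$, where $U\in[0,1]^d$ collects $d$ omitted regressors and all $\beta_j>0$. Suppose the scale-weighted density of $U$ given $X=x$ is analytic in a complex neighborhood of the origin. Suppose also that it is bounded there and bounded below at the origin, uniformly in $x$. A normal density truncated to the cube, with any bounded mean function of $x$, qualifies. Integrating over the simplex $\{U'\beta=\log(1+v)\}$ gives Assumption 2 with $\kappa=d$ and suitable $\rho$, $\Omega$, and constants.

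Watson's lemma applied to (2.1) gives
$$
\bar F(y\mid x)\sim\Gamma(\kappa)q_x(0)\{\alpha(x)\log y\}^{-\kappa}y^{-\alpha(x)},\tag{2.2}
$$
so $\theta^*$ is identified. It also gives
$$
\mathbb E\big[\alpha(x)\log(Y/w)-1\mid Y>w,X=x\big]=-\frac{\kappa+o(1)}{\alpha(x)\log w}.
$$
The left side is the conditional mean of the score of Wang and Tsai (2009). Exceedances occur only if $\log w=O(\log n)$, so no usable threshold makes this bias of smaller order than $1/\log n$.

### 2.2 The Exponent

Sample averages estimate the moments $\mathbb E\,Y^{\alpha(1+z)}$ at the root-$n$ rate when $\operatorname{Re}z<-1/2$. The remainder in (2.1) contributes a finite amount to them when $\operatorname{Re}z<\rho$. This suggests the strip and the linear function
$$
\mathbb S=\{-1/2<\operatorname{Re}z<\rho\},\qquad H(z)=\frac{\rho-z}{1+2\rho}.
$$
The value $H(0)$ is the Hall–Welsh exponent.

For $v\in[0,\rho)$, let $b_1(\cdot,v)$ and $b_2(\cdot,v)$ be the conformal maps of $\mathbb S$ and $\Omega$ onto the unit disc that vanish at $v$ with positive derivative. With $\tau=\pi/(1+2\rho)$,
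$$
b_1(z,v)=\frac{\sin\tau(z-v)}{\sin\tau(z+v+1)}.
$$
If $\Omega=\{|z|<R\}$, then $b_2(z,v)=R(z-v)/(R^2-vz)$. Let $g_i=-\log|b_i|$ be the Green functions. For a measure $\lambda$, put $G_i(u)=\int g_i(u,v)\,d\lambda(v)$.

By Lemma A.1, there is exactly one finite positive measure $\lambda$ with compact support in $[0,\rho)$ such that
$$
G_1+G_2\ge H\ \text{ on }[0,\rho],\qquad G_1+G_2=H\ \text{ on the support of }\lambda.\tag{2.3}
$$
It minimizes the convex quadratic $\iint(g_1+g_2)\,d\lambda\,d\lambda-2\int H\,d\lambda$. We define
$$
\gamma=\gamma(\rho,\Omega)=\int g_2(0,v)\,d\lambda(v).\tag{2.4}
$$

**Theorem 2.1.**

(i) $0<\gamma<\rho/(1+2\rho)$.

(ii) Let $\Omega=\{|z|<R\}$. If $R\ge1+\rho$, then $\gamma\ge\rho/(2+4\rho)$. As $R\to\infty$, $\gamma\to\rho/(1+2\rho)$.

(iii) If $\Omega$ shrinks to $[0,\rho]$ through ellipses with foci $0$ and $\rho$, then $\gamma\to0$.

### 2.3 A New Score and the Rank Condition

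Let $m=\lceil N|\lambda|\rceil$. For $j=1,\dots,m$, let $v_j$ be the smallest point with $\lambda[0,v_j]=j|\lambda|/m$. Put
$$
B_1(z)=n^{H(z)}e^{z^2}\prod_{j=1}^m b_1(z,v_j),\qquad B_2(z)=\prod_{j=1}^m b_2(z,v_j),
$$
$$
\phi_n(z)=B_1(z)\Big\{c_0+\sum_{j=1}^m\frac{c_jz}{z-v_j}\Big\}.
$$
The real coefficients $c_0,\dots,c_m$ solve the following linear equations, for $j=1,\dots,m$:
$$
\begin{aligned}
&\phi_n(0)=1,\quad \int\phi_n(v)\frac{B_2(v)}{v-v_j}\,d\mu(v)=0, &&\text{if }\kappa=1,\\
&\phi_n(0)=0,\quad \int\frac{\phi_n(v)}{v}\frac{B_2(v)}{v-v_j}\,d\mu(v)=\frac{B_2(0)}{(1-\kappa)v_j}, &&\text{if }\kappa\ne1.
\end{aligned}\tag{2.5}
$$
The score and the sample moment are
$$
\psi_n(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}e^{(1+z)t}\frac{\phi_n(z)}{1+z}\,dz,\qquad
\Psi_n(\theta)=\frac1n\sum_{i=1}^nx_i\,\psi_n\big(e^{x_i'\theta}\log y_i\big).
$$

**Theorem 2.2.** Suppose Assumptions 1 and 2 hold, and let $\Sigma=\mathbb E[XX'q_X(0)]$. For each $\epsilon>0$, uniformly over $\mathcal P$ and $\|\theta-\theta^*\|\le n^{-\epsilon}$,
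$$
\big\|\mathbb E\Psi_n(\theta)-\Sigma(\theta-\theta^*)\big\|\preceq n^{-\gamma}+\|\theta-\theta^*\|^2 .
$$

The smallest eigenvalue of $\Sigma$ is at least $\underline c$ times that of $\mathbb E(XX')$. The score acts on $\alpha(X)\log Y$, whose exponential decay rate is the same at every $x$. Hence the omitted regressors degenerate in its tail, while the observed ones do not.

### 2.4 The Asymptotics

Lemma A.5 constructs an initial estimator with $\|\tilde\theta-\theta^*\|=o_P(n^{-\epsilon_0})$ for some $\epsilon_0\in(0,\gamma/2)$. Let $\hat\theta$ minimize $\|\Psi_n(\theta)\|$ over $\|\theta-\tilde\theta\|\le n^{-\epsilon_0}$.

**Theorem 2.3.** Suppose Assumptions 1 and 2 hold. Let $\eta>0$.

(i) $\displaystyle\sup_{P\in\mathcal P}P\big(\|\hat\theta-\theta^*\|>n^{-\gamma+\eta}\big)\to0$.

(ii) Let $\theta^\circ$ be interior to $\Theta$ and let $\|\Delta_n\|\le n^{-\gamma-\eta}$. There are $P_{0n},P_{1n}\in\mathcal P$, with coefficients $\theta^\circ$ and $\theta^\circ+\Delta_n$, whose $n$-fold products have total variation distance tending to zero.

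(iii) For each $a\neq0$, with the infimum taken over all estimators,
$$
\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{P\in\mathcal P}P\big(|\hat t-a'\theta^*|>n^{-\gamma-\eta}\big)\ge\frac12 .
$$

For inference, we build the score with $\bar n=n^{1+\eta}$ in place of $n$, and use $\psi_{\bar n}$ in $\Psi_n$ and $\hat\theta$. Let $\hat\Sigma$ be the matrix of forward difference quotients of $\Psi_n$ at $\hat\theta$ with step $n^{-\epsilon_0}$. Let
$$
\hat\Lambda=\frac1n\sum_{i=1}^nx_ix_i'\,\psi_{\bar n}\big(e^{x_i'\hat\theta}\log y_i\big)^2 .
$$

**Theorem 2.4.** Suppose Assumptions 1 and 2 hold. For every sufficiently small $\eta>0$, along any sequence of distributions in $\mathcal P$,
$$
\sqrt n\,\hat\Lambda^{-1/2}\hat\Sigma(\hat\theta-\theta^*)\overset d\longrightarrow N(0,\mathbb I_{p+1}).
$$
Moreover, $\hat\Sigma-\Sigma=o_P(1)$ and $\|\hat\Lambda/n\|^{1/2}=O_P(n^{-\gamma+\eta})$.

**Remark 1 (The number of omitted variables).** It is enough to know that $\kappa$ lies in a given finite set, such as $\{1,\dots,\bar d\}$. In the notation of Lemma A.5, (A.6) implies
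$$
\frac{\hat S(s_0)\hat S(2s_0)}{\hat S(3s_0/2)^2}\overset P\longrightarrow(9/8)^\kappa
$$
uniformly. Choosing the nearest candidate recovers $\kappa$ with probability tending to one, so Theorems 2.3 and 2.4 continue to hold.

### 2.5 Beyond Analytic Densities

Replace the requirements $q_x\in\mathcal A$ and $\|q_x\|_\Omega\le\bar c$ in Assumption 2 by
$$
\sup_{0\le v\le\rho}|q_x^{(j)}(v)|\le M_j,\qquad j=0,1,\dots\tag{2.6}
$$
Here $M_0=\bar c$, $M_j\in(0,\infty]$, and an infinite bound imposes no restriction.

**Corollary 2.5.** If $(M_j/j!)^{1/j}$ is bounded, some estimator has error $O_P(n^{-\epsilon})$ for some $\epsilon>0$, uniformly over this class. If $(M_j/j!)^{1/j}\to\infty$, no estimator does, for any $\epsilon>0$.

The second case includes every finite order of smoothness. It also includes infinitely differentiable classes as narrow as $M_j=j!\{\log(j+2)\}^j$, $j\geq1$.

## 3 A Comparison with Extremal Quantile Regression

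In the framework of Chernozhukov (2005), covariates change the scale of the tail and leave its index constant. Yang (2025) showed that they then do not degenerate. For omitted variables this is a disadvantage. If
$$
\bar F(y\mid x,v)=\exp(x'\beta)(1+v)y^{-\alpha}
$$
for large $y$, the tail reveals only $\exp(x'\beta)\{1+\mathbb E(V\mid x)\}$. A small change in $\beta$ can be offset by a change in $\mathbb E(V\mid x)$, even with a fixed support and analytic densities. So the tail does not identify $\beta$.

By (2.2), our model has asymptotically proportional tails exactly when the slope vector $\theta^*_s=(\theta_1^*,\dots,\theta_p^*)'$ is zero. Yang (2026) tests for a constant index under a Hall expansion, which excludes the logarithmic factor in (2.2). Theorem 2.4 gives a test against linear alternatives that allows for this factor. Let $\hat C$ be the slope block of $\hat\Sigma^{-1}\hat\Lambda(\hat\Sigma')^{-1}/n$.

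**Corollary 3.1.** In the setting of Theorem 2.4, reject $\theta_s^*=0$ when $\hat\theta_s'\hat C^{-1}\hat\theta_s$ exceeds a $\chi^2_p$ critical value. The test has the nominal asymptotic size, uniformly over the null distributions in $\mathcal P$. Its power tends to one uniformly over $\|\theta_s^*\|\ge n^{-\gamma+2\eta}$. If $\Theta$ has an interior point with zero slopes, then no test has asymptotic worst-case power above its asymptotic size at $\|\theta^*_s\|=n^{-\gamma-\eta}$.

## 4 Conclusion

The degeneracy that weakens the rank condition also removes omitted variables from the tail. When they have a common lower endpoint and an analytic density in the sense of Assumption 2, the coefficients can be estimated at a polynomial rate without instruments, and (2.4) is the best exponent.

We determine the exponent but not the factor $n^{o(1)}$, and the estimator does not adapt to $\rho$ or $\Omega$. The construction uses only $O(\log n)$ nodes, so the asymptotics may take effect slowly. We make no claim about finite-sample performance.

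# Appendix

## A Lemmas and Proofs

Each $b_i(\cdot,v)$ is real and increasing on $[0,\rho]$. Hence the symmetric kernel $g_i(u,v)$ decreases as $u$ moves away from $v$ in either direction.

We also use an elementary bound. If $I$ is an interval of length $\epsilon$ with endpoint $u$, then
$$
\frac1\epsilon\int_I\log\frac{|u-v|}{|u'-v|}\,du'\le C\min\Big\{1,\frac{\epsilon}{|u-v|}\Big\}.\tag{A.1}
$$

**Lemma A.1.** Problem (2.3) has a unique solution. The functions $G_1$ and $G_2$ are continuous on $[0,\rho]$, and $0$ lies in the support of $\lambda$. In particular, $H(0)-G_1(0)=G_2(0)=\gamma$.

**Proof.** Put $g=g_1+g_2$ and $G=G_1+G_2$, and fix $\beta\in(\rho/2,\rho)$. On $[0,\beta]^2$, $g\ge c$ and $g(u,v)+2\log|u-v|$ is continuous. Hence $\iint g\,d\lambda\,d\lambda-2\int H\,d\lambda$ is lower semicontinuous and coercive on positive measures on $[0,\beta]$. It has a minimizer, which has finite energy and no atoms.

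Adding a small multiple of Lebesgue measure on a Borel set shows that $G\ge H$ almost everywhere on $[0,\beta]$. Integrating (A.1) against $\lambda$ and letting $\epsilon\to0$ extends this to every point. Removing a small part of $\lambda$ shows that $G\le H$ $\lambda$-almost everywhere, and hence on the support by lower semicontinuity.

So $G=H$ on the support, and the logarithmic potential of $\lambda$ is continuous there. By the continuity principle (Ransford, 1995, Theorem 3.1.3), a logarithmic potential that is continuous on the support of its measure is continuous everywhere. Thus $G_1$ and $G_2$ are continuous.

Integrating $G\ge H$ over $[0,\rho/2]$ gives $|\lambda|\ge c$. Hence $G_2\ge c$ on $[0,\rho]$, with $c$ free of $\beta$. Since $H(\rho)=0$, taking $\beta$ close to $\rho$ gives (2.3) on all of $[0,\rho]$.

If $\lambda'$ is another solution, (2.3) implies $\iint g\,d(\lambda-\lambda')\,d(\lambda-\lambda')\le0$. Green kernels are strictly positive definite, so $\lambda=\lambda'$.

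Finally, let $u_0$ be the smallest point of the support. If $u_0>0$, then $G(0)\le G(u_0)=H(u_0)<H(0)$, which contradicts (2.3). ∎

Below, $D$ denotes a function $D(z)=\sum_jd_j/(z-v_j)$ with real coefficients, and $|D|=\max_j|d_j|$.

**Lemma A.2.**

(a) If $u\in[0,\rho]$ and $|z-u|\le2/N$, then $|B_1(z)|\preceq n^{H(u)-G_1(u)}$ and $|B_2(z)|\preceq n^{-G_2(u)}$. The same bounds hold for $B_i(z)/(z-v_j)$. By (2.3), the product of the two bounds is at most one.

(b) $|B_1(0)|\succeq n^{\gamma}$ and $|B_2(0)|\succeq n^{-\gamma}$.

(c) $B_1B_2\ge0$ on $[0,\rho]$, and $\int B_1B_2D^2\,v\,d\mu\succeq|D|^2$. Hence the same bound holds without the factor $v$.

(d) Let $q$ be analytic in $\Omega$, real on the real axis, and bounded by one on $\mathcal C_n=(1-1/N)\partial\Omega$. Then $q=B_2(D+h)$ for some $D$, where $\|B_2D\|_\Omega\preceq1$ and $|h|\preceq1$ on $[0,\rho]$.

**Proof.** (a) The measures placing mass $1/N$ at each $v_j$ converge weakly to $\lambda$. For fixed $M$, the kernel $\min\{g_i(z,v),M\}$ is continuous for $z$ near $[0,\rho]$ and $v$ in the support. Therefore, uniformly,
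$$
\frac1N\sum_jg_i(z,v_j)\ge\int\min\{g_i(u,v),M\}\,d\lambda(v)-o(1).
$$
This remains true when one term is deleted. By Dini's theorem, the integral tends to $G_i(u)$ uniformly as $M\to\infty$. Since $b_i(z,v_j)/(z-v_j)$ is bounded, (a) follows.

(b) Set $v_0=0$ and fix $j\in\{0,\dots,m\}$. Compare $g_i(v_j,v_l)$ with the values of $g_i(v_j,\cdot)$ on $[v_{l-1},v_l]$ if $l>j$, and on $[v_l,v_{l+1}]$ if $l<j$. Monotonicity gives
$$
\sum_{l\ge1,\ l\ne j}g_i(v_j,v_l)\le\frac m{|\lambda|}G_i(v_j)=NG_i(v_j)+O(1).\tag{A.2}
$$
The case $j=0$ and Lemma A.1 give (b).

(c) Both $b_1(v,v_j)$ and $b_2(v,v_j)$ have the sign of $v-v_j$, so $B_1B_2\ge0$. Each $v_j$ lies in the support, so (A.2) and (2.3) give $B_1'(v_j)B_2'(v_j)\succeq1$.

The function $W=B_1B_2D^2$ is analytic near $[0,\rho]$, nonnegative on it, and satisfies $W(v_j)\succeq d_j^2$. By (a) and Cauchy's estimate, $|W'|\preceq|D|^2$ on $[0,\rho]$. Choose $j$ with $|d_j|=|D|$. Then $W\ge W(v_j)/2$ on an interval of length $\succeq1$, and integrating over that interval proves (c).

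(d) Let $D$ be the sum of the principal parts of $q/B_2$. The Cauchy integral of $q/B_2$ over $\mathcal C_n$ equals $h$ inside $\mathcal C_n$ and $-D$ outside. As $z\to\partial\Omega$, $g_2(z,v)\to0$ uniformly in $v\in[0,\rho]$. Since $m=O(N)$, it follows that $|B_2|\succeq1$ on $\mathcal C_n$.

By convexity, $\mathcal C_n$ has bounded length and lies at distance at least $c/N$ from $\partial\Omega$. Thus $|h|\preceq1$ on $[0,\rho]$ and $|D(z)|\preceq1$ for $z\in\partial\Omega$. The maximum principle gives the bound on $B_2D$. ∎

Let $\mathbb S_n=\{-1/2+1/N\le\operatorname{Re}z\le\rho+2/N\}$. For $\phi$ analytic on $\mathbb S_n$ and real on the real axis, define
$$
\|\phi\|_n=\sup_{z\in\mathbb S_n}\frac{|\phi(z)|}{|1+z|\,n^{H(\operatorname{Re}z)}}+\sup_{q\in\mathcal A,\ \|q\|_\Omega\le1}\Big|\int\phi q\,d\mu\Big| .
$$
The first term controls sampling noise and the remainder in (2.1). The second controls the bias due to the omitted variable. The next lemma bounds how sensitive any moment condition can be to the tail index.

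**Lemma A.3.** Let $\|\phi\|_n\le1$, and let $q\in\mathcal A$ with $\|q\|_\Omega\le1$.

(a) For each fixed $j\ge1$, $|\int\phi^{(j)}q\,d\mu|\preceq n^\gamma$. If $q(0)=0$, then $|\int\phi'q\,d\mu|\preceq1$.

(b) Let $\Phi(\delta)=\int\phi(v+\delta(1+v))q(v)\,d\mu(v)$. Then $|\Phi'(0)|\preceq n^\gamma$. For fixed $\epsilon>0$ and $|\delta|\le n^{-\epsilon}$,
$$
|\Phi(\delta)-\Phi(0)-\delta\Phi'(0)|\preceq\delta^2n^\gamma .
$$

**Proof.** *Step 1. A pointwise bound on $\phi$.* Consider the rectangle $\mathbb S_n\cap\{|\operatorname{Im}z|\le N^{1/4}\}$. On its boundary, $|b_1(z,v_j)|=1+o(1)$ uniformly and $|e^{z^2}|\ge e^{-\sqrt N}$. Hence $|\phi/B_1|\preceq1$ there. Cauchy's formula gives $\phi=B_1(D+h)$, with $|h|\preceq1$ within distance $1/N$ of $[0,\rho]$.

We now test $\phi$ against $B_2D$. This function lies in $\mathcal A$, and $\|B_2D\|_\Omega\preceq|D|$ by the maximum principle. Lemma A.2(a) and (c) give
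$$
|D|^2\preceq\int B_1B_2D^2\,d\mu=\int\phi\,B_2D\,d\mu-\int B_1B_2Dh\,d\mu\preceq|D| .
$$
So $|D|\preceq1$. By Lemma A.2(a) and Cauchy's estimate, $|\phi^{(j)}|\preceq n^{H-G_1}$ on $[0,\rho]$ for each fixed $j\ge0$. In particular,
$$
|\phi^{(j)}B_2|\preceq1\ \text{ on }[0,\rho],\qquad|\phi^{(j)}(\rho)|\preceq1.\tag{A.3}
$$
Together with Lemma A.2(d), this shows that $|\int\phi r\,d\mu|\preceq\max_{\mathcal C_n}|r|$ for every $r$ analytic in $\Omega$ and real on the real axis.

*Step 2. Proof of (a).* Let $Q$ be the Taylor polynomial of degree $j-1$ of $q/B_2$ at zero. By Lemma A.2(a) and (b), its coefficients are $\preceq n^\gamma$. Write $q=B_2Q+z^jr$, so that $\|r\|_\Omega\preceq n^\gamma$. By (A.3), the term $B_2Q$ contributes $\preceq n^\gamma$.

For the other term, integrate $\int_0^\rho\phi^{(j)}v^{j+\kappa-1}r\,dv$ by parts $j$ times. The boundary terms at zero vanish because $\kappa>0$. Those at $\rho$ are $\preceq\|r\|_\Omega$ by (A.3). The remaining integral is $\pm\int\phi\tilde r\,d\mu$, where $\tilde r$ is a fixed linear combination of $z^lr^{(l)}$, $l\le j$. Cauchy's estimate gives $|\tilde r|\preceq\|r\|_\Omega$ on $\mathcal C_n$, so Step 1 applies.

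If $j=1$ and $q(0)=0$, then $Q=0$ and $\|r\|_\Omega\le C$, which gives the second claim.

*Step 3. Proof of (b).* By (a), $\Phi^{(j)}(0)=\int\phi^{(j)}(1+v)^jq\,d\mu$ has absolute value $\preceq n^\gamma$. Expand $\Phi$ to a fixed order $J$ with $(J-2)\epsilon\ge1/2$. Within $1/N$ of $[0,\rho]$ we have $|\phi^{(J)}|\preceq n^{1/2}$, so the remainder is $\preceq|\delta|^Jn^{1/2}\le\delta^2$. ∎

**Lemma A.4.** The system (2.5) has a unique solution, and $\|\phi_n\|_n\preceq n^{-\gamma}$. For $q\in\mathcal A$,
$$
\Big|\int\phi_n'q\,d\mu+q(0)\Big|\preceq n^{-\gamma}\|q\|_\Omega.\tag{A.4}
$$
For each fixed $j\ge0$ and all real $t$,
$$
|\psi_n^{(j)}(t)|\preceq n^{-\gamma}e^{-2|t|/N}\min\big\{e^{(1+\rho)t},\ n^{1/2}e^{t/2},\ n^{3/4-\gamma/2}e^{t/4}\big\}.\tag{A.5}
$$

**Proof.** The coefficient $c_0$ is $1/B_1(0)$ or $0$, so $|c_0|\preceq n^{-\gamma}$. The other coefficients solve a symmetric system whose smallest eigenvalue is $\succeq1$, by Lemma A.2(c). Its right side is $\preceq n^{-\gamma}$ by Lemma A.2(a). Hence the solution is unique and $\max_j|c_j|\preceq n^{-\gamma}$.

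*Bounds in the strip.* Since $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$, we have $|b_1(z,v)|\le\max\{1,|b_1(\operatorname{Re}z,v)|\}$. So each factor $|b_1(z,v_j)|$ is at most $1+C/N$ within distance $K/N$ of $\mathbb S$, for any fixed $K$. In that region,
$$
|\phi_n(z)|\preceq n^{-\gamma+H(\operatorname{Re}z)}e^{-(\operatorname{Im}z)^2}.
$$
This bounds the first term of $\|\phi_n\|_n$. Moving the line of integration to $\operatorname{Re}z=\rho\pm2/N$ and to $\operatorname{Re}z=-1/2\pm2/N$ gives the first two bounds in (A.5).

For the third bound, note that $|b_1(-3/4,v)|=\exp g_1(-1/4,v)$. The function $g_1(\cdot,v)$ vanishes at $-1/2$. It is convex on $[-1/2,0]$, because its second derivative is $\tau^2\{\sin^{-2}\tau(v-u)-\sin^{-2}\tau(u+v+1)\}\ge0$. Thus $g_1(-1/4,v)\le g_1(0,v)/2$. By (A.2), on the lines $\operatorname{Re}z=-3/4\pm2/N$,
$$
|B_1(z)|\preceq n^{H(-3/4)+G_1(0)/2}e^{-(\operatorname{Im}z)^2}=n^{3/4-\gamma/2}e^{-(\operatorname{Im}z)^2}.
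$$
No pole is crossed in moving to these lines, so (A.5) follows.

*The bias.* Let $\|q\|_\Omega\le1$, and write $q=B_2(D+h)$ as in Lemma A.2(d).

If $\kappa=1$, (2.5) gives $|\int\phi_nq\,d\mu|=|\int\phi_nB_2h\,d\mu|\preceq n^{-\gamma}$. Also $\int\phi_n'\,d\mu=\phi_n(\rho)-1$.

If $\kappa\ne1$, (2.5) gives $\int v^{-1}\phi_nB_2D\,d\mu=(B_2D)(0)/(\kappa-1)$. Both $|B_2(0)h(0)|$ and $|\int v^{-1}\phi_nB_2h\,d\mu|$ are $\preceq n^{-\gamma}$. Therefore
$$
\Big|\int\frac{\phi_n}{v}\,q\,d\mu-\frac{q(0)}{\kappa-1}\Big|\preceq n^{-\gamma}.
$$
Applying this to $zq(z)$ gives $|\int\phi_nq\,d\mu|\preceq n^{-\gamma}$. Applying it to $q=1$ evaluates the last term of
$$
\int\phi_n'\,d\mu=\rho^{\kappa-1}\phi_n(\rho)-(\kappa-1)\int\frac{\phi_n}v\,d\mu .
$$

In both cases, $\|\phi_n\|_n\preceq n^{-\gamma}$ and $|\int\phi_n'\,d\mu+1|\preceq n^{-\gamma}$. The second claim of Lemma A.3(a), applied to $q-q(0)$, now gives (A.4). ∎

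**Lemma A.5.** There are an estimator $\tilde\theta$ and $\epsilon_0\in(0,\gamma/2)$ such that $\|\tilde\theta-\theta^*\|=o_P(n^{-\epsilon_0})$ uniformly over $\mathcal P$.

**Proof.** We use Richardson extrapolation. By the differentiation theorem for measures, almost every $x$ under the law of $X$ satisfies $\Pr(\|X-x\|\le r)\ge c_xr^p$ for $r\le1$, with $c_x>0$. Fix $p+1$ linearly independent points with this property. It suffices to estimate $\alpha=\alpha(x)$ at each of them at a polynomial rate, and then solve the linear equations for $\theta$.

Let $\hat S$ be the empirical survival function of $\log y_i$ among observations with $\|x_i-x\|\le n^{-1/(2p)}$. With probability tending to one there are at least $c\sqrt n$ of them. By (2.1) and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one,
$$
\hat S(s)=e^{-\alpha s}\int e^{-\alpha vs}q(v)\,d\mu(v)+O\big(n^{-1/5}+n^{-1/(2p)}+e^{-(1+\rho)\alpha s}\big),\qquad s\ge0.
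$$
Here $q(z)=\sum a_jz^j$ is the average of $q_X$ over the ball. Take $s_0=\epsilon_1N$, with $\epsilon_1$ so small that $e^{\alpha s}$ times the error is polynomially small on $[s_0,2s_0]$.

For some fixed $R_0\le\rho$ we have $|a_j|\le\bar cR_0^{-j}$. Hence, for all $v\ge0$ and $J\ge1$,
$$
\Big|q(v)I(v\le\rho)-\sum_{j<J}a_jv^j\Big|\le C(2v/R_0)^J .
$$
Take $J=\lfloor\epsilon_2N\rfloor$ with $\epsilon_2/\epsilon_1$ small, and put
$$
Q(z)=\sum_{j<J}a_j\Gamma(j+\kappa)\alpha^{-j-\kappa}z^j.
$$
Integrating the last bound against $e^{-\alpha vs}v^{\kappa-1}$ gives $O(2^{-J})$ for $s\ge s_0$. On $|z|\le22/s_0$, the bounds on successive terms of $Q$ have ratio at most $1/2$. So, for some $\epsilon_3>0$,
$$
s^\kappa e^{\alpha s}\hat S(s)=Q(1/s)+O(n^{-\epsilon_3})\ \text{ on }[s_0,2s_0],\qquad Q(z)=Q(0)+O(1/N)\ \text{ on }|z|\le22/s_0,\tag{A.6}
$$
with $Q(0)\ge c$.

Thus $f(z)=\alpha-z\log Q(z)$ is analytic and bounded on that disc. The statistic $\hat f(z)=-z\log\{z^{-\kappa}\hat S(1/z)\}$ is within $O(n^{-\epsilon_3})$ of $f$ on $[1/(2s_0),1/s_0]$.

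Let $\tilde\alpha$ be the value at zero of the polynomial that interpolates $\hat f$ at the points $(\ell+i)/(2\ell s_0)$, $i=0,\dots,\ell$. The absolute interpolation weights sum to at most $(4\ell)^\ell/\ell!\le11^\ell$. Comparing $f$ with its Taylor polynomial of degree $\ell$ gives
$$
|\tilde\alpha-\alpha|\le C\,11^\ell\big(22^{-\ell}+n^{-\epsilon_3}\big).
$$
This is polynomially small for $\ell=\lfloor\epsilon_3N/\log22\rfloor$. ∎

**Proof of Theorem 2.1.** Part (i) holds because $G_1(0)$ and $G_2(0)$ are positive and sum to $H(0)$.

For (ii), $g_2(0,v)=\log(R/v)$. Comparing $\mathbb S$ with the half-plane $\operatorname{Re}z>-1/2$ gives $g_1(0,v)\le\log\{(1+v)/v\}$. So $G_2(0)\ge G_1(0)$ when $R\ge1+\rho$.

Next, averaging (2.3) over $[0,\epsilon]$ gives $H(\epsilon)\le|\lambda|(\log R+C_\epsilon)$. Also $\gamma\ge|\lambda|\log(R/\rho)$. Hence $\liminf_{R\to\infty}\gamma\ge H(\epsilon)$ for every small $\epsilon>0$.

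For (iii), all constants below are free of $\Omega$. Let $\beta$ be the largest point of the support. Then
$$
H(\beta)\ge G_1(\beta)\ge|\lambda|g_1(\beta,0)\ge c|\lambda|(\rho-\beta),
$$
so $|\lambda|\le C$. Since $G_1(0)\le1/2$, we also have $\lambda[0,\sqrt\epsilon]\le C/\log(1/\epsilon)$ for small $\epsilon$. The function $g_1(u,v)+\log|u-v|$ is Lipschitz in $u\le\rho/2$, uniformly in $v$. Therefore (A.1) and (2.3) give
$$
\gamma=H(0)-G_1(0)\le\frac1\epsilon\int_0^\epsilon(H-G_1)\,du+\frac C{\log(1/\epsilon)}\le\frac1\epsilon\int_0^\rho G_2\,du+\frac C{\log(1/\epsilon)}.
$$
Let $g_\infty$ be the Green function of the complement of $[0,\rho]$ with pole at infinity. The ellipses are the sets $\Omega=\{g_\infty<\zeta\}$. In such a set, the Green potential of the arcsine law on $[0,\rho]$ is $\zeta-g_\infty$, which equals $\zeta$ on $[0,\rho]$. The arcsine density is bounded below, so $\int_0^\rho G_2\,du\le C\zeta$. Let $\zeta\to0$ and then $\epsilon\to0$. ∎

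**Proof of Theorem 2.2.** Fix $x$. Let $T_\theta=e^{x'\theta}\log Y$ and $1+\delta=e^{x'(\theta^*-\theta)}$. By (2.1),
$$
\Pr(T_\theta>t\mid x)=\int e^{-(1+\delta)(1+v)t}q_x(v)\,d\mu(v)+O\big(e^{-(1+\delta)(1+\rho)t}\big).\tag{A.7}
$$
For $t<0$ this holds trivially.

By Fourier inversion, $\int_{\mathbb R}\psi_n'(t)e^{-(1+z)t}dt=\phi_n(z)$ for $z$ within $1/N$ of $\mathbb S$. Integrate (A.7) against $\psi_n'$, and use (A.5) and $|\delta|=o(1/N)$. This gives
$$
\Big|\mathbb E[\psi_n(T_\theta)\mid x]-\int\phi_n(v+\delta(1+v))q_x(v)\,d\mu(v)\Big|\preceq n^{-\gamma}.
$$
By Lemmas A.3(b) and A.4, the integral differs from $-\delta q_x(0)$ by $\preceq n^{-\gamma}+\delta^2$. Finally, $-\delta=x'(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. Multiply by $x$ and integrate. ∎

**Proof of Theorem 2.3.** *Part (i).* Let $Z_n=\Psi_n-\mathbb E\Psi_n$. On the ball $\|\theta-\theta^*\|\le N^{-2}$, (A.5) and (A.7) give $\mathbb E\{T_\theta^j\psi_n^{(j)}(T_\theta)\}^2\preceq n^{1-2\gamma}$ for each fixed $j$. So every fixed derivative of $Z_n$ has standard deviation $\preceq n^{-\gamma}$. Sobolev's inequality on this ball yields
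$$
\mathbb E\sup_{\|\theta-\theta^*\|\le N^{-2}}\big\{\|Z_n(\theta)\|+\|\nabla Z_n(\theta)\|\big\}\preceq n^{-\gamma}.\tag{A.8}
$$
With probability tending to one, $\theta^*$ lies in the ball over which $\hat\theta$ minimizes. Then $\|\Psi_n(\hat\theta)\|\le\|\Psi_n(\theta^*)\|$, and Theorem 2.2 gives
$$
c\|\hat\theta-\theta^*\|\le2\sup\|Z_n\|+n^{o(1)}\big(n^{-\gamma}+\|\hat\theta-\theta^*\|^2\big).
$$
Since $\|\hat\theta-\theta^*\|\le2n^{-\epsilon_0}$, the quadratic term can be absorbed on the left. Markov's inequality completes the argument.

*Part (ii), Step 1. Duality.* Let $q_0=\kappa\rho^{-\kappa}$, and define the probability densities
$$
f_\delta(t)=\int(1+\delta)(1+v)e^{-(1+\delta)(1+v)t}q_0\,d\mu(v),\qquad t>0.
$$
Put $\omega(t)=e^{-(1+\rho)t}+n^{-1/2}e^{-t/2}$. Let $\mathcal K$ be the set of continuous functions on $[0,2N]$ of the form
$$
\int(1+v)e^{-(1+v)t}r(v)\,d\mu(v)+\xi(t),\qquad r\in\mathcal A,\quad\|r\|_\Omega\le1,\quad|\xi|\le\omega.\tag{A.9}
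$$
This set is convex and symmetric, and it is closed by Montel's theorem.

Let $\nu$ be a signed measure on $[0,2N]$ with $|\int f\,d\nu|\le1$ for all $f\in\mathcal K$. Put $\phi(z)=(1+z)\int e^{-(1+z)t}d\nu(t)$. Then $\int\omega\,d|\nu|\le1$, and $|\int\phi r\,d\mu|\le\|r\|_\Omega$ for all $r\in\mathcal A$. The weighted arithmetic–geometric mean inequality gives $e^{-(1+u)t}\le n^{H(u)}\omega(t)$ for $u\in[-1/2,\rho]$. Hence $\|\phi\|_n\le C$.

For $|\delta|\le Cn^{-\gamma-\eta}$, Lemma A.3(b) now gives
$$
\Big|\int(f_\delta-f_0)\,d\nu\Big|=q_0\Big|\int\{\phi(v+\delta(1+v))-\phi(v)\}\,d\mu(v)\Big|\preceq n^{-\eta},
$$
uniformly in $\nu$. By the Hahn–Banach theorem, $f_\delta-f_0\in n^{-\eta/2}\mathcal K$ for large $n$. So $f_\delta-f_0$ has the form (A.9) on $[0,2N]$, with $\|r\|_\Omega\le n^{-\eta/2}$ and $|\xi|\le n^{-\eta/2}\omega$.

*Step 2. A nearby density with the original index.* Let $t_*=N/(1+2\rho)$, the point where the two terms of $\omega$ are equal. Define
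$$
\tilde f_\delta(t)=\int(1+v)e^{-(1+v)t}\{q_0+r(v)\}\,d\mu(v)+\xi(t)I(t\le t_*).
$$
This function equals $f_\delta$ on $[0,t_*]$ and is positive beyond $t_*$. Its last term is at most $2n^{-\eta/2}e^{-(1+\rho)t}$ in absolute value.

On $(t_*,2N]$ we have $|\tilde f_\delta-f_\delta|\le2n^{-(1+\eta)/2}e^{-t/2}$ and $f_\delta\ge cN^{-\kappa}e^{-t}$. Both functions have mass $O(n^{-2})$ beyond $2N$. Hence
$$
\int\Big(\sqrt{\tilde f_\delta}-\sqrt{f_\delta}\Big)^2dt=O\big(N^{\kappa+1}n^{-1-\eta}+n^{-2}\big),\qquad\int\tilde f_\delta\,dt=1+o(n^{-1/2}).
$$
Normalize $\tilde f_\delta$ to have mass one. Its squared Hellinger distance from $f_\delta$ remains $o(1/n)$. For large $n$, if $\alpha(x)\log Y$ has this density, then Assumption 2 holds at $x$.

*Step 3. The two regressions.* Let $T^\circ=e^{X'\theta^\circ}\log Y$ and $\delta(x)=e^{x'\Delta_n}-1$. Under $P_{1n}$, let $T^\circ$ have conditional density $f_{\delta(x)}$. Then $P_{1n}\in\mathcal P$, with coefficient $\theta^\circ+\Delta_n$.

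Under $P_{0n}$, let $T^\circ$ have conditional density $\tilde f_{\delta'(x)}$, where $\delta'(x)$ is $\delta(x)$ rounded toward zero to a multiple of $1/n$. The rounding ensures measurability and adds $O(1/n)$ to the Hellinger distance. Then $P_{0n}\in\mathcal P$, with coefficient $\theta^\circ$. The squared Hellinger distance between $P_{0n}$ and $P_{1n}$ is $o(1/n)$, which proves (ii).

*Part (iii).* Apply (ii), with $\eta/2$ in place of $\eta$, to $\Delta_n=n^{-\gamma-\eta/2}a/\|a\|$. For large $n$, no number is within $n^{-\gamma-\eta}$ of both values of $a'\theta^*$. So the two error probabilities sum to at least $1-o(1)$. ∎

**Proof of Theorem 2.4.** Write $\psi=\psi_{\bar n}$, $\phi=\phi_{\bar n}$, $T=T_{\theta^*}$, and $r_n=n^{-\gamma+\eta/2}$.

*Step 1. Linearization.* Theorem 2.2 now holds with bias $\bar n^{-\gamma}$. The right side of (A.8) becomes $n^{-1/2}\bar n^{1/2-\gamma}=n^{-\gamma\eta}r_n$. Hence, uniformly for $d=\|\theta-\theta^*\|\le3n^{-\epsilon_0}$,
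$$
\Psi_n(\theta)=Z_n(\theta^*)+\Sigma(\theta-\theta^*)+O_P\big(n^{o(1)}\{\bar n^{-\gamma}+r_nd+d^2\}\big).
$$
As before, $\|\hat\theta-\theta^*\|=O_P(r_n)$. The same expansion gives $\hat\Sigma-\Sigma=o_P(1)$.

For small $\eta$, the point $\theta^*-\Sigma^{-1}Z_n(\theta^*)$ lies in the search ball with probability tending to one, and $r_n^2\le\bar n^{-\gamma}$. Comparing $\hat\theta$ with this point yields
$$
\Sigma(\hat\theta-\theta^*)=-Z_n(\theta^*)+O_P\big(n^{-\gamma-\gamma\eta+o(1)}\big).\tag{A.10}
$$

*Step 2. The noise dominates the bias.* Let $\sigma_n^2=\int_0^\infty\psi(t)^2e^{-t}(1+t)^{-\kappa}dt$. We have $\phi(z)/(1+z)=\int_{\mathbb R}\psi(t)e^{-(1+z)t}dt$.

On the left edge of $\mathbb S_n$, this is $\preceq\sigma_n+\bar n^{-\gamma}$ in absolute value, by the Cauchy–Schwarz inequality for $t>0$ and (A.5) for $t<0$. On the right edge it is $\preceq\bar n^{-\gamma}$, by the proof of Lemma A.4. The maximum principle and Lemma A.4 give
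$$
\|\phi\|_n\preceq n^{-1/2}\sigma_n+\bar n^{-\gamma}.
$$
On the other hand, (A.4) with $q=1$ and Lemma A.3(a) give $1\preceq n^\gamma\|\phi\|_n$. Since $n^\gamma\bar n^{-\gamma}=n^{-\gamma\eta}$, it follows that
$$
\sigma_n\succeq n^{1/2-\gamma}.\tag{A.11}
$$
Thus the remainder in (A.10) is $o_P(\sigma_n/\sqrt n)$.

Now integrate (A.7), with $\delta=0$, against $(\psi^2)'$. For $t>0$, the density of the mixture term lies between two constant multiples of $e^{-t}(1+t)^{-\kappa}$. By (A.5), the remainder and the range $t<0$ contribute $\preceq\bar n^{(1+\rho)/(1+2\rho)-2\gamma}$. For small $\eta$ this is $o(\sigma_n^2)$.

So the eigenvalues of $\Lambda=\mathbb E[XX'\psi(T)^2]$ lie between $c\sigma_n^2$ and $C\sigma_n^2$. Also, $\|\mathbb E[X\psi(T)]\|\preceq\bar n^{-\gamma}$, which is $o(\sigma_n)$.

*Step 3. Normality and studentization.* The third bound in (A.5) gives $\mathbb E\psi(T)^4\preceq\bar n^{3-6\gamma}$. By (A.11),
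$$
\frac{\mathbb E\psi(T)^4}{n\sigma_n^4}\preceq n^{3\eta-2\gamma},
$$
which tends to zero for small $\eta$. Lyapunov's theorem gives $\sqrt n\Lambda^{-1/2}Z_n(\theta^*)\overset d\to N(0,\mathbb I_{p+1})$. Chebyshev's inequality shows that $\hat\Lambda$, computed at $\theta^*$, equals $\Lambda+o_P(\sigma_n^2)$.

By the mean value theorem and (A.5), replacing $\theta^*$ by $\hat\theta$ changes the scores by $O_P(r_n\bar n^{1/2-\gamma+o(1)})$ in root mean square. This is $o_P(\sigma_n)$ for small $\eta$. Hence $\hat\Lambda=\Lambda+o_P(\sigma_n^2)$, and Slutsky's theorem gives the limit.

Finally, (A.5) gives $\sigma_n\preceq\bar n^{1/2-\gamma}$, which proves the bound on $\hat\Lambda$. ∎

**Proof of Corollary 2.5.** In the first case, Taylor series extend each $q_x$ to a uniformly bounded analytic function on a fixed convex neighborhood of $[0,\rho]$. Theorems 2.1(i) and 2.3(i) apply.

In the second case, fix $\epsilon>0$. By Theorem 2.1(iii), choose $\Omega$ with $\gamma<\epsilon$, and take $\eta<\epsilon-\gamma$. In the proof of Theorem 2.3(ii), each $q_x$ is a constant near $q_0$ plus a function $r$ with $\|r\|_\Omega\to0$ uniformly. Cauchy's estimate gives $|r^{(j)}|\le\|r\|_\Omega\,C^jj!$ on $[0,\rho]$. For large $n$ this is at most $M_j$ for all $j\ge1$ at once. So both distributions satisfy (2.6), and the lower bound in Theorem 2.3(iii) holds for this class. ∎

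**Proof of Corollary 3.1.** The size and power statements follow from Theorem 2.4, since $\|\hat C\|^{1/2}$ and $\|\hat\theta-\theta^*\|$ are $O_P(n^{-\gamma+\eta})$. The last statement follows from Theorem 2.3(ii), applied at a point $\theta^\circ$ with zero slopes. ∎
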